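# Efficient estimators for the response density in step regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a step regression function and errors independent of the covariate, a convolution estimator of the response density is known to have a smaller asymptotic variance than the kernel estimator. We determine how far this reduction can go. At a point, for finitely many steps and a smooth positive error density, we find and attain the smallest variance among locally normal estimators with a given local bias. For integrated squared error, with the error density in a Sobolev ball of order greater than 1/2, we find the exact minimax constant for every regression function with countably many values, taken on arbitrary Borel sets. One estimator attains it without knowing the regression function or the ball. For all other Borel regression functions the same estimator satisfies an explicit bound, which generically cannot be improved.

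## 1 Introduction

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair with $Y=r(X)+\varepsilon$. The error $\varepsilon$ has density $f$ and is independent of $X$. If $Q$ denotes the law of $r(X)$, the response has density $h=f*Q$. When $Q$ has a smooth density, this representation can give estimators with rate $n^{-1/2}$; see Escanciano and Jacho-Chávez (2012) and Schick and Wefelmeyer (2012, 2013).

Müller, Schick and Wefelmeyer (2015), MSW below, treat a step function on the line with finitely many heights $b_j$, taken with probabilities $p_j$. By their Theorem 2, a convolution estimator of $h(y)$ has the asymptotic bias of the kernel estimator, while the factor $\sum p_jf(y-b_j)$ in the variance drops to $\sum p_j^2f(y-b_j)$. Müller, Schick and Wefelmeyer (2016) obtain this reduction for the sum of a discrete and a continuous variable that are both observed. We know of no earlier efficiency bound for the problem.

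The factor of MSW is the arithmetic mean of the numbers $p_jf(y-b_j)$, with weights $p_j$. Under their assumptions, with $k\ge2$ derivatives of $f$, Theorem 1 replaces it by the power mean of order $k/(k+1)$, without changing the bias. With a suitable kernel, the resulting variance is the smallest possible among locally normal estimators with a given local bias.

We then drop all assumptions on $r$ and consider the maximal integrated squared error over a Sobolev ball of order $\alpha>1/2$ for $f$. Let $b_j$ be the atoms of $Q$, with masses $p_j$ and total mass $p$, and set

$$\gamma=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\Big|\sum_jp_je^{itb_j}\Big|^{2+1/\alpha}dt. \tag{1.1}$$

Theorem 2 gives one estimator that, for every fixed design and Borel function $r$, attains Pinsker's bound with the variance factor $\gamma/p$. Theorem 3 shows that for $p=1$ nothing better is possible even if $r$ is known, and that for $0<p<1$ the bound is sharp for generic $r$. For $p=1$ the convolution estimator, even when based on the true errors, has at best the factor $\sum p_j^2$. This exceeds $\gamma$ whenever $r(X)$ is not constant, and the ratio can be arbitrarily large.

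Several ingredients come from earlier work. The optimal kernel in Theorem 1 is of the type found by Sacks and Ylvisaker (1981), and minimizing variance under a bias bound follows Low (1995). Separate bandwidths for the two terms of a functional appear in Armstrong and Kolesár (2018).

For constant $r$, our global bound reduces to the bound of Pinsker (1980) for densities; see Golubev (1992), Schipper (1996) and Dalelane (2005). We adapt their lower bound construction. Efromovich (2005) matches a Pinsker oracle for the error density under smoothness conditions on $r$. Our estimator uses the limited translation idea of Efron and Morris (1971), and sample splitting as in Wegkamp (1999) and Rigollet and Tsybakov (2007). The constant (1.1) depends on arithmetic relations between the heights. For arithmetic effects in deconvolution, see Johnstone and Raimondo (2004).

## 2 Results

We begin with estimation at a point $y$. Fix an integer $k\ge2$ and put $\nu=n^{-1/(2k+1)}$.

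**Condition A.** The covariate is real and has a positive continuous density. The function $r$ has jump points $a_1<\dots<a_m$ and distinct heights $b_1,\dots,b_{m+1}$ on the resulting intervals $A_1,\dots,A_{m+1}$. We have estimators with $\hat a_j-a_j=O_p(n^{-1})$ and $\hat b_j-b_j=O_p(n^{-1/2})$. The density $f$ is positive and continuous, has mean zero, and is $k$ times continuously differentiable near each point $x_j=y-b_j$.

This covers the setting of MSW, who take $\hat a_j$ and $\hat b_j$ from Ciuperca (2009). Let $\hat\varepsilon_i$ be the residuals, and $\hat p_j$ the proportion of covariates in the $j$th estimated interval. Let $\mathcal K$ consist of the compactly supported Lipschitz functions $K$ with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<k$. Write $K_b(t)=K(t/b)/b$ and

$$\mu=\frac{(-1)^k}{k!}\int t^kK(t)\,dt,\qquad \sigma^2(K)=\int K^2,\qquad B(K)=\int|t|^k|K(t)|\,dt.$$

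With $\hat f_b(x)=n^{-1}\sum_iK_b(x-\hat\varepsilon_i)$, the estimator of MSW is $\hat h(y)=\sum_j\hat p_j\hat f_\nu(y-\hat b_j)$. We shall give each step its own bandwidth, and therefore need an expansion for random bandwidths.

**Lemma 1.** *Assume Condition A and $K\in\mathcal K$. If $\hat c\to c\in(0,\infty)$ in probability, then*

$$\nu^{-k}\big(\hat f_{\hat c\nu}(y-\hat b_j)-f(x_j)\big)=\mu c^kf^{(k)}(x_j)+Z_{nj}(c)+o_p(1),$$

*where $Z_{nj}(c)=\nu^{-k}n^{-1}\sum_i\{K_{c\nu}(x_j-\varepsilon_i)-EK_{c\nu}(x_j-\varepsilon)\}$. Moreover, $\hat p_j-p_j=O_p(n^{-1/2})$.*

Set

$$w_j=p_jf(x_j),\qquad v=\Big(\sum_jp_jw_j^{k/(k+1)}\Big)^{(k+1)/k},\qquad c_j=(w_j/v)^{1/(k+1)}.$$

Then

$$\sum_jp_jc_j^k=1,\qquad \sum_jp_jw_j/c_j=v. \tag{2.1}$$

Define $\hat c_j$ by substituting $\hat p_j$ for $p_j$ and $\max\{\hat f_\nu(y-\hat b_j),1/n\}$ for $f(x_j)$. It is consistent by Lemma 1. Let $\hat d_j$ be a consistent estimator of $f^{(k)}(x_j)$; one is given in Section 3. Our pointwise estimator is

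$$\hat h_1(y)=\sum_j\hat p_j\hat f_{\hat c_j\nu}(y-\hat b_j)+\nu^k\mu\sum_j\hat p_j(1-\hat c_j^k)\hat d_j.$$

The limit law at one density cannot define efficiency, because $\sigma^2(K)$ can be made arbitrarily small with $\mu$ fixed. We therefore also consider nearby densities. Let $\mathcal U$ consist of the continuous, compactly supported functions $u$ such that $|u(t)-P(t)|\le|t|^k$ for all $t$ and some polynomial $P$ of degree less than $k$. For $u=(u_j)\in\mathcal U^{m+1}$ put

$$f_{n,u}(x)=f(x)+\nu^k\sum_ju_j\Big(\frac{x-x_j}\nu\Big)+\nu^{k+1}g_n(x).$$

The last term restores mass one and mean zero. Here $g_n$ is a linear combination, with bounded coefficients, of two fixed continuous functions whose compact supports contain no $x_j$. For large $n$ this is a density, and the corresponding response density satisfies $h_{n,u}(y)=h(y)+\nu^k\sum p_ju_j(0)$.

Call an estimator $T_n$ *locally normal with variance $V$* if, for every $u$,

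$$\nu^{-k}(T_n-h_{n,u}(y))\Rightarrow N(\Delta(u),V)\quad\text{under }f_{n,u}.$$

Its *local bias* is $\sup_u|\Delta(u)-\Delta(0)|$.

**Theorem 1.** *Assume Condition A.*

*(a) For $K\in\mathcal K$,*

$$\nu^{-k}(\hat h_1(y)-h(y))\Rightarrow N\big(\mu h^{(k)}(y),\,\sigma^2(K)v\big).$$

*Both $\hat h_1(y)$ and $\hat h(y)$ are locally normal with local bias $B(K)$.*

*(b) For each $B>0$ there is a $K\in\mathcal K$, depending only on $k$ and $B$, with $B(K)=B$ and the following property. Every locally normal estimator with local bias at most $B$ has variance at least $\sigma^2(K)v$, even if it uses $r$ and the law of $X$.*

The estimator of MSW has the same limit mean and the variance $\sigma^2(K)\sum p_jw_j$. By Jensen's inequality, $v<\sum p_jw_j$ unless all $w_j$ are equal. For $N$ equally likely heights, the ratio $v/\sum p_jw_j$ approaches $N^{-1/k}$ as one of the values $f(x_j)$ comes to dominate the others.

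We now estimate $h$ as a function and abandon Condition A. The covariate has an arbitrary law $G$ on $\mathbb R^d$, and $r$ is an arbitrary Borel function. Write $\varphi_u(t)=\int e^{itx}u(x)\,dx$, let $\|\cdot\|$ be the $L_2$-norm, and put

$$\|u\|_\alpha^2=\frac1{2\pi}\int|t|^{2\alpha}|\varphi_u(t)|^2dt.$$

For $\alpha>1/2$ and $L>0$, let $\mathcal F$ be the set of densities with $\|f\|_\alpha^2\le L$. These densities are uniformly bounded. From now on $\nu=n^{-1/(2\alpha+1)}$, and the normalized maximal risk of an estimator $T$ is

$$R_n(T,r)=\nu^{-2\alpha}\sup_{f\in\mathcal F}E\|T-h\|^2.$$

Pinsker's constant with variance factor $z$ is

$$\Pi(z)=\big((2\alpha+1)L\big)^{1/(2\alpha+1)}\Big(\frac{\alpha z}{\pi(\alpha+1)}\Big)^{2\alpha/(2\alpha+1)}.$$

We interpret $\gamma/p$ as $0$ if $p=0$.

To construct the estimator, take nested Borel partitions $\mathcal P_n$ of $\mathbb R^d$ that have at most $\log n$ cells and together generate the Borel sets. Let $\Lambda_n=n^{-1}\mathbb Z\cap[-n,n]$. An index $\lambda=(A,s,\beta,b,\tau,c)$ consists of a union $A$ of cells, a function $s:\mathbb R^d\to\Lambda_n$ that is constant on cells, and four positive elements of $\Lambda_n$. The set $A$ is a guess at the region where $r$ takes atomic values, and $s$ is a guess at $r$ there.

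Put $n_2=\lceil n/\log n\rceil$ and $n_1=n-n_2$. With sums over $i\le n_1$ and $N_A=\sum\mathbf 1_A(X_i)$, define

$$\hat\varphi_Y(t)=\frac1{n_1}\sum e^{itY_i},\qquad \hat q(t)=\frac1{n_1}\sum\mathbf 1_A(X_i)e^{its(X_i)},$$

$$\hat\varphi_\varepsilon(t)=\frac1{N_A\vee1}\sum\mathbf 1_A(X_i)e^{it(Y_i-s(X_i))}.$$

Let $S(z,a)=z(1-a/|z|)_+$ be soft thresholding, with $S(0,a)=0$, and set

$$Z(t)=S\big(\hat q(t),|bt|^\beta\big)\,\hat\varphi_\varepsilon(t).$$

A convolution estimator multiplies $\hat q\hat\varphi_\varepsilon$ by the Fourier transform of a fixed kernel. In contrast, $Z$ smooths more at frequencies where $|\hat q|$ is small.

For $|t|\le\tau$, let $W(t)$ be the projection of $Z(t)$ onto the disc with center $\hat\varphi_Y(t)$ and radius $cn_1^{-1/2}$. This limits the damage done by errors in $A$ and $s$. Put $W(t)=0$ for $|t|>\tau$, and let $\hat h_\lambda$ be the real function with Fourier transform $W$.

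**Lemma 2.** *For all $G$, $r$, $\alpha>1/2$ and $L>0$, we have $\limsup_n\min_\lambda R_n(\hat h_\lambda,r)\le\Pi(\gamma/p)$.*

Let $\hat\lambda$ minimize $\|\hat h_\lambda\|^2-2n_2^{-1}\sum_{i>n_1}\hat h_\lambda(Y_i)$, and set $\hat h_2=\hat h_{\hat\lambda}$.

**Lemma 3.** *Uniformly in $G$, $r$ and $f\in\mathcal F$,*

$$(E\|\hat h_2-h\|^2)^{1/2}\le\min_\lambda(E\|\hat h_\lambda-h\|^2)^{1/2}+O(n^{-1/2}\log^3n).$$

The remainder is $o(\nu^\alpha)$, so the two lemmas give our upper bound.

**Theorem 2.** *The estimator $\hat h_2$ does not depend on $G$, $r$, $\alpha$ or $L$. For every $G$, every Borel function $r$, every $\alpha>1/2$ and every $L>0$,*

$$\limsup_nR_n(\hat h_2,r)\le\Pi(\gamma/p).$$

We prove the lower bound in a larger model, in which the covariate need not determine the shift.

**Lemma 4.** *Let $Q_x$ be a Markov kernel with $\int Q_x\,G(dx)=Q$. Suppose $Q_x$ has no atoms for $x$ outside a set of $G$-measure $w>0$. Let $X$ have law $G$, and let $Y$ have density $f*Q_x$ given $X=x$. Then*

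$$\liminf_n\,\inf_T\,\nu^{-2\alpha}\sup_{f\in\mathcal F}E\|T-f*Q\|^2\ge\Pi(\gamma/w).$$

*The estimators may depend on $G$, $Q_x$, $\alpha$ and $L$. The supremum may be restricted to smooth positive densities with mean zero and finite variance.*

Taking $Q_x=\delta_{r(x)}$ and $w=1$ gives part (a) of the next theorem. For part (b), let $\mathcal R$ be the set of regression functions with law $Q$ under $G$. It is complete for the metric of convergence in $G$-probability.

**Theorem 3.** *Let $\alpha>1/2$ and $L>0$.*

*(a) For every $G$ and $r$, we have $\liminf_n\inf_TR_n(T,r)\ge\Pi(\gamma)$, where $T$ may depend on $G$, $r$, $\alpha$ and $L$. In particular, if $r$ takes countably many values, then*

$$\lim_nR_n(\hat h_2,r)=\lim_n\inf_TR_n(T,r)=\Pi(\gamma).$$

*(b) Let $0<p<1$, and let $T_n$ be any sequence of estimators, possibly depending on $G$, $Q$, $\alpha$ and $L$. Then $\limsup_nR_n(T_n,r)\ge\Pi(\gamma/p)$ for all $r$ in a dense $G_\delta$ subset of $\mathcal R$.*

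Since $\gamma>0$ exactly when $p>0$, the maximal risk can be made $o(n^{-2\alpha/(2\alpha+1)})$ if and only if $r(X)$ has no atoms.

For comparison, consider the idealized convolution estimator of MSW, which uses the true errors, heights and probabilities,

$$\bar h(y)=\sum_jp_j\frac1n\sum_iK_\nu(y-b_j-\varepsilon_i).$$

**Lemma 5.** *Let $p=1$ and $K\in L_1\cap L_2$. Then $\liminf_nR_n(\bar h,r)\ge\Pi(\sum p_j^2)$. If $Q$ has at least two atoms, then $\gamma<\sum p_j^2$.*

**Remark 1.** Take $N$ equally likely heights, so that $\sum p_j^2=1/N$. If they are linearly independent over the rationals, the Kronecker–Weyl theorem gives $\gamma=E|N^{-1}\sum_je^{i\Theta_j}|^{2+1/\alpha}$, with independent uniform angles $\Theta_j$. By the central limit theorem and boundedness of the normalized moments,

$$\gamma\sim\Gamma\big(2+1/(2\alpha)\big)N^{-1-1/(2\alpha)}\qquad(N\to\infty).$$

Thus $\Pi(\gamma)/\Pi(\sum p_j^2)$ is of order $N^{-1/(2\alpha+1)}$. For equally spaced heights, the sum in (1.1) is a Dirichlet kernel, and $\gamma\sim(\pi N)^{-1}\int|\sin u/u|^{2+1/\alpha}du$. The gain then stays bounded.

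**Remark 2.** Theorem 2 allows discrete covariates, infinitely many steps, and errors without moments. Its limit is taken for fixed $G$ and $r$, and we claim no uniformity in them. The selection runs over $\exp(O(\log^2n))$ candidates, so $\hat h_2$ is not proposed as a fast algorithm.

## 3 Proofs

**Proof of Lemma 1.** As in MSW, the number of covariates lying between some $a_l$ and $\hat a_l$ is $O_p(1)$. Indeed, for each $C$, the expected number within $C/n$ of a jump point is bounded. This gives the claim about $\hat p_j$. These observations contribute $O_p((n\nu)^{-1})=o_p(\nu^k)$ to the kernel estimator. Hence

$$\hat f_{\hat c\nu}(y-\hat b_j)=\sum_lH_l(\hat z_l,\hat c)+o_p(\nu^k),$$

where

$$H_l(z,c)=\frac1n\sum_i\mathbf 1_{A_l}(X_i)K_{c\nu}(x_j+\nu z-\varepsilon_i),\qquad \nu\hat z_l=(\hat b_l-b_l)-(\hat b_j-b_j).$$

Note that $\nu\hat z_l=O_p(n^{-1/2})$ and $\hat z_l=o_p(1)$.

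Let $(z,c)$ range over a compact rectangle in $\mathbb R\times(0,\infty)$. Taylor's formula gives, uniformly,

$$EH_l(z,c)=p_l\{f(x_j+\nu z)+\nu^k\mu c^kf^{(k)}(x_j)\}+o(\nu^k).$$

Also $f(x_j+\nu\hat z_l)-f(x_j)=O_p(n^{-1/2})=o_p(\nu^k)$.

The process $\nu^{-k}(H_l-EH_l)$ is the empirical process indexed by the functions $\nu^{1/2}\mathbf 1_{A_l}(X)K_{c\nu}(x_j+\nu z-\varepsilon)$. These functions, and their Lipschitz constants in $(z,c)$, are bounded by $C\nu^{-1/2}\mathbf 1\{|\varepsilon-x_j|\le C\nu\}$. This envelope has bounded second moment and satisfies the Lindeberg condition, and the covariances converge. The bracketing central limit theorem for changing classes (van der Vaart, 1998, Theorem 19.28 and Example 19.7) shows that the process is asymptotically equicontinuous. We may therefore replace $(\hat z_l,\hat c)$ by $(0,c)$ in it. Summing over $l$ finishes the proof. ∎

**Proof of Theorem 1.** For $\hat d_j$ take the $k$th derivative, at $y-\hat b_j$, of a residual-based kernel estimator with a smooth compactly supported probability kernel and bandwidth $1/\log n$. Replacing the residuals by the errors and $\hat b_j$ by $b_j$ changes it by $O_p(n^{-1/2}\log^{k+2}n)$. After this replacement, its mean tends to $f^{(k)}(x_j)$ and its variance to zero. So $\hat d_j$ is consistent.

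Lemma 1 now gives

$$\nu^{-k}(\hat h_1(y)-h(y))=\mu h^{(k)}(y)+\sum_jp_jZ_{nj}(c_j)+o_p(1).$$

The kernels belonging to different $x_j$ eventually have disjoint supports. By Lindeberg's theorem and (2.1), the sum is asymptotically normal with variance $\sigma^2(K)\sum p_jw_j/c_j=\sigma^2(K)v$.

Put $\delta_n=f_{n,u}/f-1$. Then $E\delta_n(\varepsilon)=0$, $\|\delta_n\|_\infty\to0$ and

$$nE\delta_n^2(\varepsilon)\to I=\sum_j\|u_j\|^2/f(x_j).$$

The log-likelihood ratio is therefore $\sum_i\delta_n(\varepsilon_i)-I/2+o_p(1)$. It is jointly asymptotically normal with the $Z_{nj}(c_j)$, with covariances $\int K(t)u_j(-c_jt)\,dt$. Le Cam's third lemma yields local normality, with

$$\Delta(u)-\Delta(0)=\sum_jp_j\Big(\int K(t)u_j(-c_jt)\,dt-u_j(0)\Big).$$

Since $K$ reproduces polynomials of degree less than $k$, the absolute value is at most $B(K)\sum p_jc_j^k=B(K)$. The bound is approached by letting $u_j(t)$ approximate $|t|^k\operatorname{sign}K(-t/c_j)$. The same argument with $c_j=1$ applies to $\hat h(y)$. This proves (a).

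For (b), consider the functional

$$P\mapsto\frac12\int(|P(t)|-|t|^k)_+^2dt-P(0)$$

on the polynomials of degree less than $k$. It is differentiable. It tends to infinity with $P$, as one sees by restricting the integral to $[-1,1]$. Let $P_*$ be a minimizer and put $K_*(t)=S(P_*(t),|t|^k)$. The first-order condition is $\int K_*P=P(0)$ for all such $P$. Hence $K_*\in\mathcal K\cap\mathcal U$, and

$$\sigma^2(K_*)=\int K_*P_*-B(K_*)=K_*(0)-B(K_*).$$

Choose $a>0$ with $a^kB(K_*)=B$, and let $K(t)=K_*(t/a)/a$. Then $B(K)=B$ and $\sigma^2(K)=\sigma^2(K_*)/a$.

Let $T_n$ be locally normal with variance $V$ and local bias at most $B$. Take $u_j(t)=(ac_j)^kK_*(t/(ac_j))$, which lies in $\mathcal U$. The limit means of $\nu^{-k}(T_n-h(y))$ under $f_{n,u}$ and $f$ differ by

$$D=\Delta(u)-\Delta(0)+\sum_jp_ju_j(0)\ge a^kK_*(0)-B=a^k\sigma^2(K_*).$$

Contiguity excludes $V=0$. The test that rejects $f$ when $\nu^{-k}(T_n-h(y))>\Delta(0)$ has asymptotic level $1/2$ and power $\Phi(D/\sqrt V)$. By the Neyman–Pearson lemma, this is at most $\Phi(\sqrt I)$.

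Since $c_j^{2k+1}/f(x_j)=p_jc_j^k/v$, we have $I=a^{2k+1}\sigma^2(K_*)/v$. Thus $V\ge D^2/I\ge\sigma^2(K)v$. ∎

For the remaining proofs, let $q$ be the characteristic function of $Q$, and $q_0(t)=\sum p_je^{itb_j}$. We use three standard facts (Katznelson, 2004, Chapter VI):

- Averages of an almost periodic function over intervals of growing length converge to its mean, uniformly in the position of the interval.
- A nonnegative almost periodic function has positive mean unless it vanishes identically.
- By Wiener's theorem, the squared modulus of the Fourier transform of a finite measure has mean equal to the sum of its squared atoms.

By the first fact there is a random variable $\rho\in[0,1]$ such that $F(|q_0|)$ has mean $EF(\rho)$ for each continuous $F$. In particular, $\gamma=E\rho^{2+1/\alpha}$ and $\sum p_j^2=E\rho^2$. Approximating by functions that are piecewise constant in the second argument gives, for continuous $F$,

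$$\nu\int_{u_1/\nu}^{u_2/\nu}F(|q_0(t)|,\nu t)\,dt\to\int_{u_1}^{u_2}EF(\rho,u)\,du. \tag{3.1}$$

Since $|q-q_0|^2$ has mean zero, (3.1) also holds with $q$ in place of $q_0$.

With $C_\alpha=2\alpha^2/\{\pi(\alpha+1)(2\alpha+1)\}$, direct calculation gives

$$\frac1{2\pi}\int(a-\kappa|u|^\alpha)_+^2du=C_\alpha a^{2+1/\alpha}\kappa^{-1/\alpha},\qquad \Pi(z)=\inf_{\kappa>0}\{L\kappa^2+zC_\alpha\kappa^{-1/\alpha}\}. \tag{3.2}$$

For $z>0$ the infimum is attained at

$$\kappa(z)=\Big(\frac{\alpha z}{\pi L(\alpha+1)(2\alpha+1)}\Big)^{\alpha/(2\alpha+1)}.$$

**Proof of Lemma 2.** Fix $0<\delta<D$, a positive integer $c$, and a small $\eta>0$. Let $\tau$ be the smallest element of $\Lambda_n$ with $\tau\ge D/\nu$, and put

$$\mathcal T_n=\{t:\delta\le|\nu t|\le D,\ |q(t)-q_0(t)|\le\eta\}.$$

By Wiener's theorem, $[-\tau,\tau]\setminus\mathcal T_n$ has measure $(2\delta+o(1))/\nu$.

We first bound the error of $Z$ on $\mathcal T_n$. Suppose $p>0$ and $\eta<p/6$, and let $\kappa=\kappa(\gamma/p)$. Choose $\beta$ and $b$ within $1/n$ of $\alpha$ and $\kappa^{1/\alpha}\nu$. Then $a(t)=|bt|^\beta$ equals $\kappa|\nu t|^\alpha+o(1)$, uniformly on $\mathcal T_n$.

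Choose a finite $J$ with $\sum_{j>J}p_j<\eta$, and let $E_j=\{r=b_j\}$. Since the partitions generate the Borel sets, there are disjoint sets $A_1,\dots,A_J$ that are unions of cells of $\mathcal P_n$ for all large $n$ and satisfy $\sum_jG(A_j\triangle E_j)<\eta$. Let $A$ be their union. On $A_j$, let $s$ be a grid point within $1/n$ of $b_j$.

Write $G_n$ for the empirical law of $X_1,\dots,X_{n_1}$. The event

$$\sum_{j\le J}|G_n(A_j)-p_j|\le2\eta,\qquad \sum_{j\le J}G_n(A_j\setminus E_j)\le2\eta$$

fails with exponentially small probability, which does not depend on $f$. Its failure is negligible because $|Z-\varphi_h|\le2$. Put

$$M(t)=\frac1{N_A}\sum_{i\le n_1}\mathbf 1_A(X_i)e^{it(r(X_i)-s(X_i))}.$$

On the event, for large $n$ and $|t|\le\tau$, we have

$$N_A\ge(p-3\eta)n_1,\qquad |\hat q(t)-q_0(t)|\le4\eta,\qquad |M(t)-1|\le\eta+8\eta/p.$$

Given the covariates, $\hat\varphi_\varepsilon$ has mean $\varphi_fM$ and variance at most $1/N_A$. The conditional mean of $|Z-\varphi_h|^2$ is therefore at most

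$$|\varphi_f|^2\,|S(\hat q,a)M-q|^2+(|\hat q|-a)_+^2/N_A.$$

Since $|S(\hat q,a)-\hat q|\le a$, we have on $\mathcal T_n$, with $C$ depending only on $p$,

$$|S(\hat q,a)M-q|\le\kappa|\nu t|^\alpha+C\eta\le(\kappa+C\eta\delta^{-\alpha})|\nu t|^\alpha.$$

Using (3.1) and $1/(n\nu)=\nu^{2\alpha}$, we obtain

$$\limsup_n\,\sup_{f\in\mathcal F}\frac{\nu^{-2\alpha}}{2\pi}\int_{\mathcal T_n}E|Z-\varphi_h|^2dt\le U_\eta, \tag{3.3}$$

where

$$U_\eta=L(\kappa+C\eta\delta^{-\alpha})^2+\frac1{2\pi(p-3\eta)}\int_{-D}^DE(\rho+C\eta-\kappa|u|^\alpha)_+^2du.$$

By (3.2), $\limsup_{\eta\to0}U_\eta\le\Pi(\gamma/p)$. If $p=0$, take $A=\emptyset$. Then $Z=0$, and (3.3) holds with $U_\eta=L\eta^2\delta^{-2\alpha}$.

We now pass from $Z$ to $W$. Put $\xi(t)=n_1^{1/2}|\hat\varphi_Y(t)-\varphi_h(t)|$, so that $E\xi^2\le1$ and $E\xi^4\le7$. Projection onto a disc is a contraction. Hence, for $|t|\le\tau$,

$$|W-\varphi_h|\le|Z-\varphi_h|+n_1^{-1/2}(\xi-c)_+,\qquad |W-\varphi_h|\le n_1^{-1/2}(c+\xi).$$

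On $\mathcal T_n$ use the first bound, with $E(\xi-c)_+^2\le7/c^2$. On the rest of $[-\tau,\tau]$ use the second. The frequencies $|t|>\tau$ contribute at most $L\tau^{-2\alpha}$ to the risk. The Plancherel identity and Minkowski's inequality give

$$\limsup_nR_n(\hat h_\lambda,r)\le\Big(U_\eta^{1/2}+\frac{(7D/\pi)^{1/2}}c\Big)^2+\frac{(c+1)^2\delta}\pi+LD^{-2\alpha}.$$

Let $\eta\to0$, $\delta\to0$, $c\to\infty$ and $D\to\infty$, in this order. ∎

**Proof of Lemma 3.** The number $N$ of indices satisfies $\log N=O(\log^2n)$. Fix an index $\lambda_0$ and condition on the first $n_1$ observations. Put $u_\lambda=(\hat h_\lambda-\hat h_{\lambda_0})/\|\hat h_\lambda-\hat h_{\lambda_0}\|$, with $0/0=0$, and

$$\xi=\max_\lambda\Big|\frac1{n_2}\sum_{i>n_1}u_\lambda(Y_i)-\int u_\lambda h\Big|.$$

Write $x=\|\hat h_2-h\|$ and $x_0=\|\hat h_{\lambda_0}-h\|$. The definition of $\hat\lambda$ gives $x^2-x_0^2\le2(x+x_0)\xi$, and so $x\le x_0+2\xi$.

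We have $\int u_\lambda^2h\le\|f\|_\infty$. Also $\|u_\lambda\|_\infty\le(n/\pi)^{1/2}$, because the Fourier transform of $u_\lambda$ vanishes outside $[-n,n]$. Bernstein's inequality and a union bound yield

$$E\xi^2\le C\Big(\frac{\log N}{n_2}+\frac{n\log^2N}{n_2^2}\Big)=O(n^{-1}\log^6n).$$

Now apply Minkowski's inequality. ∎

**Proof of Lemma 4.** We may assume $\gamma>0$. Put $\kappa=\kappa(\gamma/w)$. Integration gives

$$\frac1{\pi w\kappa}\int_0^\infty u^\alpha E(\rho-\kappa u^\alpha)_+du=L,\qquad \frac1{\pi w}\int_0^\infty E\rho(\rho-\kappa u^\alpha)_+du=\Pi(\gamma/w). \tag{3.4}$$

In a first step we construct a prior. Fix small $\delta>0$ and $\eta<1/4$, and put $\ell=\log n$. Choose a smooth function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$ and $\int_{-1}^1(1-\chi)\le\eta$. Choose a positive symmetric Schwartz density $f_*$ with $f_*\ge(1-\eta)/2$ on $[-1,1]$. Set $\chi_\ell(x)=\chi(x/\ell)$ and $f_0(x)=f_*(x/\ell)/\ell$. Then $\|f_0\|_\alpha\to0$.

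Let $i$ run through the pairs $(t_i,\omega_i)$ with $t_i\in(\pi/\ell)\mathbb N$ and $\omega_i\in\{0,\pi/2\}$ that satisfy

$$\nu t_i\ge\delta,\qquad a_i:=\kappa(\nu t_i)^\alpha<|q(t_i)|.$$

There are $O(\ell/\nu)$ such pairs. The functions $e_i(x)=\ell^{-1/2}\cos(t_ix+\omega_i)$ are orthonormal on $[-\ell,\ell]$. Put

$$\psi_i=-t_i^{-2}(\chi_\ell e_i)'',\qquad f_\theta=f_0+\sum_i\theta_i\psi_i.$$

Each $\psi_i$ is supported in $[-\ell,\ell]$, has integral zero and first moment zero, and equals $\chi_\ell e_i+o(\ell^{-1/2})$, uniformly in $x$ and $i$.

Let $\theta_i=s_i\xi_i$, where

$$s_i^2=(1-\eta)\epsilon^2\big(|q(t_i)|/a_i-1\big),\qquad \epsilon^2=1/(2\ell nw).$$

The $\xi_i$ are independent. They have a common smooth, symmetric, compactly supported density with variance one and Fisher information at most $1+\eta$. Since $s_i=O(\epsilon)$ and $\alpha>1/2$,

$$\|f_\theta-f_0\|_\infty=O(\nu^{-1}n^{-1/2})=o(1/\ell).$$

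For large $n$, every $f_\theta$ is thus a smooth positive density with mean zero and finite variance, and $f_\theta\ge(1-\eta-o(1))/(2\ell)$ on $[-\ell,\ell]$.

In a second step we check the Sobolev constraint. For each fixed $\beta\ge0$, uniformly in the coefficients $z_i$,

$$\Big\|\chi_\ell\sum z_ie_i\Big\|_\beta^2\le(1+o(1))\sum t_i^{2\beta}z_i^2.$$

For integer $\beta$ this follows from Leibniz's rule, orthonormality, $\chi\le1$ and $\min t_i\to\infty$. For other $\beta$ it follows by interpolation between weighted $L_2$-spaces, under which the operator norm is at most the corresponding geometric mean of the endpoint norms (Stein and Weiss, 1958). Taking $\beta=\alpha+2$ and $z_i=\theta_i/t_i^2$ gives

$$\|f_\theta-f_0\|_\alpha^2\le(1+o(1))\sum t_i^{2\alpha}\theta_i^2.$$

The frequency grid has mesh $\pi/\ell\to0$, and $q$ is uniformly continuous. So sums over the grid can be evaluated by (3.1). With (3.4), we obtain $\sum t_i^{2\alpha}s_i^2\le(1-\eta)L+o(1)$. Each term $t_i^{2\alpha}\theta_i^2$ is $O(\nu/\ell)$. By Hoeffding's inequality, $f_\theta\in\mathcal F$ except with prior probability at most $\exp(-c\ell/\nu)$, for some $c>0$.

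All $h_\theta=f_\theta*Q$ eventually lie in the unit ball of $L_2$. We may project $T$ onto this ball, which makes the loss bounded. It therefore suffices to bound the Bayes risk.

In a third step we study the effect of convolution. For a probability measure $R$ with characteristic function $q_R$,

$$(e_i*R)(x)=\ell^{-1/2}|q_R(t_i)|\cos\big(t_ix+\omega_i-\arg q_R(t_i)\big).$$

Moreover, uniformly in $i$ and $R$,

$$\|\psi_i*R-\chi_\ell\,(e_i*R)\|_1\le\ell^{1/2}\big(\zeta(R)+o(1)\big), \tag{3.5}$$

where $\zeta(R)=\int\|\chi(\cdot-z/\ell)-\chi\|_1R(dz)$. Note that $\int\zeta(Q_x)\,G(dx)=\zeta(Q)\to0$.

The functions

$$\tilde e_i(x)=\ell^{-1/2}\cos\big(t_ix+\omega_i-\arg q(t_i)\big)\mathbf 1_{[-\ell,\ell]}(x)$$

are orthonormal. The coefficient $\langle h_\theta,\tilde e_i\rangle$ is affine in $\theta_i$, with slope $d_i=\langle\psi_i*Q,\tilde e_i\rangle$. By (3.5) and $|q(t_i)|\ge\kappa\delta^\alpha$, for large $n$,

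$$d_i\ge(1-\eta)|q(t_i)|-o(1)\ge(1-2\eta)|q(t_i)|.$$

The Fisher information for $\theta_i$ in one observation is $I_i=\int I_i(x)\,G(dx)$, where

$$I_i(x)=\int\frac{(\psi_i*Q_x)^2}{f_\theta*Q_x}.$$

For every $x$, the Cauchy–Schwarz inequality gives

$$I_i(x)\le\int\frac{\psi_i^2}{f_\theta}\le\frac{2\ell(1+o(1))}{1-\eta}.$$

We use this on the exceptional set of measure $w$. On its complement $H$ we use $|\psi_i|\le3\ell^{1/2}f_\theta$ and (3.5), which give

$$I_i(x)\le3\ell^{1/2}\|\psi_i*Q_x\|_1\le3\ell\big(2|q_{Q_x}(t_i)|+\zeta(Q_x)+o(1)\big).$$

The function $\bar q(t)=\int_H|q_{Q_x}(t)|\,G(dx)$ is uniformly continuous. It has mean zero, by Wiener's theorem and dominated convergence. Hence $\bar q(t_i)\le\eta w$ for all but $o(\ell/\nu)$ indices. For the indices satisfying this bound, $nI_i\le(1+5\eta)\epsilon^{-2}$ for large $n$, uniformly in $\theta$.

In the last step we apply the van Trees inequality (Gill and Levit, 1995) to each such coordinate, conditionally on the others. It gives, with an absolute constant $C$,

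$$E\langle T-h_\theta,\tilde e_i\rangle^2\ge\frac{d_i^2}{n\sup_\theta I_i+(1+\eta)s_i^{-2}}\ge(1-C\eta)\,\epsilon^2|q(t_i)|\big(|q(t_i)|-a_i\big).$$

The omitted indices would contribute only $o(\epsilon^2\ell/\nu)=o(\nu^{2\alpha})$ to the sum of the right-hand sides. By Bessel's inequality and (3.1), the Bayes risk divided by $\nu^{2\alpha}$ has lower limit at least

$$\frac{1-C\eta}{\pi w}\int_\delta^\infty E\rho(\rho-\kappa u^\alpha)_+du.$$

Let $\eta$ and $\delta$ tend to zero and use (3.4). ∎

**Proof of Theorem 3(b).** Project $T_n$ onto a ball of $L_2$, centered at zero, that contains $\mathcal F$. This does not increase the risk, and it makes the loss bounded. For $z<\Pi(\gamma/p)$ and $N\in\mathbb N$ put

$$O_{N,z}=\{r\in\mathcal R:R_n(T_n,r)>z\text{ for some }n\ge N\}.$$

By Baire's theorem it suffices to show that these sets are open and dense.

For fixed $f$, the target $h$ is the same for all $r\in\mathcal R$. The law of the sample is continuous in $r$ for total variation, because translation is continuous in $L_1$. So $R_n(T_n,\cdot)$ is lower semicontinuous, and $O_{N,z}$ is open.

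To prove density, fix $r_0\in\mathcal R$ and $\epsilon>0$. Let $H$ be the set where $r_0$ is not an atom of $Q$, so that $G(H)=1-p$. Split $H$ into the sets $H_l=H\cap\{l\epsilon\le r_0<(l+1)\epsilon\}$, ignoring null sets. The conditional distribution function $F_l$ of $r_0(X)$ given $X\in H_l$ is continuous. On $H_l$ put $U(x)=F_l(r_0(x))$. Given $X\in H_l$, the variable $U(X)$ is uniform.

Let $J=n^4$, and let $V_0,\dots,V_J$ be independent and uniform on $(0,1)$. Define $r_V=r_0$ outside $H$, and

$$r_V(x)=F_l^{-1}\big((JU(x)+V_{\lfloor JU(x)\rfloor})\bmod1\big),\qquad x\in H_l.$$

For each value of $V$, we have $r_V\in\mathcal R$ and $|r_V-r_0|\le\epsilon$ almost everywhere.

With probability at least $1-n^{-2}$, the indices $\lfloor JU(X_i)\rfloor$ of the covariates in $H$ are distinct. Given such covariates, the corresponding values $r_V(X_i)$ are independent, with the respective laws $F_l$. Thus the law of the sample, averaged over $V$, is within $n^{-2}$ in total variation of the model in Lemma 4 with $Q_x=F_l$ on $H_l$ and $Q_x=\delta_{r_0(x)}$ outside $H$. In this model $w=p$.

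The loss is bounded and $\nu^{-2\alpha}n^{-2}\to0$. Hence, for each large $n$, there is an $f\in\mathcal F$ whose normalized risk, averaged over $V$, exceeds $z$. Some $r_V$ therefore lies in $O_{N,z}$. ∎

**Proof of Lemma 5.** Here $q=q_0$, and

$$E\|\bar h-h\|^2=\frac1{2\pi}\int|q|^2\Big\{|1-\varphi_K(\nu t)|^2|\varphi_f|^2+\frac1n|\varphi_K(\nu t)|^2(1-|\varphi_f|^2)\Big\}dt.$$

By (3.1), the second term divided by $\nu^{2\alpha}$ tends to $\sum p_j^2\int K^2$, uniformly on $\mathcal F$.

For the first term fix $u>0$ and a small $\eta>0$. By almost periodicity there are $t_n$ with $\nu t_n\to u$ and $|q(t_n)|\ge1-\eta$. Choose $\delta$ so that $q$ varies by at most $\eta$ over distances up to $\delta$. Take a symmetric density $f_0$ with $\|f_0\|_\alpha^2\le\eta L$ whose characteristic function is smooth and supported in $[-\delta,\delta]$.

Let $f_n(x)=f_0(x)(1+z_n\cos t_nx)$, with $z_n\to0$ chosen so that $\|f_n\|_\alpha^2=L$. For large $n$ this is a density. The frequencies within $\delta$ of $\pm t_n$ contribute at least $(1-\eta)L$ to $\|f_n\|_\alpha^2$. So the normalized first term at $f_n$ has lower limit at least

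$$(1-2\eta)^2(1-\eta)L\,|1-\varphi_K(u)|^2u^{-2\alpha}.$$

With $\kappa=\sup_{u>0}|1-\varphi_K(u)|u^{-\alpha}$, it follows that

$$\liminf_nR_n(\bar h,r)\ge L\kappa^2+\sum_jp_j^2\int K^2.$$

If $\kappa$ is infinite, we are done. Otherwise $|\varphi_K(u)|\ge(1-\kappa|u|^\alpha)_+$, and (3.2) gives the first assertion.

If $Q$ has at least two atoms, then $|q|$ takes values strictly between $0$ and $1$. The nonnegative almost periodic function $|q|^2-|q|^{2+1/\alpha}$ therefore has positive mean, and this mean is $\sum p_j^2-\gamma$. ∎
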